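# KNOTS, EXTREME INTERVALS AND THE TAUT STRING DENSITY

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Davies and Kovac (2004) on the asymptotics of the taut string density. All five parts of the theorem are derived from one estimate: at a knot, both slopes of the string are close to the true density. The only probabilistic tool is Bernstein's inequality. The conclusions hold almost surely, for a wider range of tube radii, and with exact constants at the local extremes. The exact results also show that the original statement needs two corrections.

**1. Contents.** Sections 1.1–1.3 describe the problem, the method of proof and earlier work. The taut string is defined in Section 2. Section 3 states the results and compares them with the printed theorem. The proofs are in Section 4.

1.1. *The problem.* The taut string density is the slope of the shortest path through a tube around the empirical distribution function. Theorem 4.2 of Davies and Kovac (2004) describes it for samples from a smooth density $f$ and a tube of radius $C/\sqrt n$. The theorem has five parts:

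- (a) the intervals on which the slope has its local extremes cover the extremes of $f$;
- (b) these intervals have length of order $n^{-1/6}$;
- (c) a bound for the distance between the other knots;
- (d) a bound for the error away from the extreme intervals;
- (e) a bound for the error on them.

The original proof treats the parts in turn. It uses a separate consistency theorem, tightness of the empirical process and an analysis of the maximizers of several difference quotients. It also needs a modulus of continuity over a random range of scales, derived from Mason, Shorack and Wellner (1983). The limit $n\to\infty$ is followed by a limit $C\to\infty$.

1.2. *The method of proof.* We estimate the slope only at the knots. There the string lies on the boundary of the tube, so the shrinkage caused by the tube has a known sign. A single inequality shows that both adjacent slopes are close to $f$, and it requires no prior knowledge of the shape of the string.

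Consequently $f$ takes nearly the same value at the two ends of each linear piece. If $f$ is monotone on the piece, then the piece is short, the error on it is small, and the string cannot cross the tube along it. Otherwise the piece is nearly symmetric about an extreme of $f$, and its length is read off from the area of a parabolic segment.

1.3. *Previous work.* Taut strings were connected with modality by Hartigan and Hartigan (1985), and with total variation penalties and monotone regression by Mammen and van de Geer (1997). The regression version of the theorem is due to Davies and Kovac (2001). We know of no proof of the density version other than the original one.

Several of our ingredients are known. Summing the optimality conditions over an interval, as in (4.2) below, is standard; see Dümbgen and Kovac (2009). Zhang and Chatterjee (2022) and Chatterjee (2024) use this device to obtain pointwise error bounds in regression, letting the penalty absorb the noise on short intervals. Their argument is the closest to our Lemma 4.2. Ghoshal, Goswami and Chatterjee (2027) derive pointwise limit laws for piecewise constant signals from Chatterjee's min–max formula.

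Our treatment of the knots was suggested by the $h$-extrema of Neveu and Pitman (1989), which Schertzer (2015) relates to the Brownian taut string. The parabolic segment is the excess mass of Müller and Sawitzki (1991). The scale $n^{-3/5}$ in (3.1) is familiar from the dip and excess mass statistics [Cheng and Hall (1998)].

What is added here is the reduction of the whole theorem to the estimate at the knots. No result from these papers is used in the proofs.

**2. Taut strings.** Let $X_{(1)}<\dots<X_{(n)}$ be an ordered sample with empirical distribution function $F_n$, and let $\varepsilon>1/n$. The *taut string* $S$ is the shortest path from $(X_{(1)},0)$ to $(X_{(n)},1)$ in the tube

$$
F_n(x)-\varepsilon\le S(x)\le F_n(x-)+\varepsilon . \tag{2.1}
$$

It is linear between observations. Its derivative $s$ is the taut string density.

A *knot* is a point $\xi$ at which the slope changes. It is *convex* if $s(\xi-)<s(\xi+)$ and *concave* otherwise. At a knot, $s$ may be given either one-sided value. The length of the path is a strictly convex function of the heights $S(X_{(i)})$, and its derivative with respect to one of them has the sign of $s(X_{(i)}-)-s(X_{(i)}+)$. Hence, among paths in the tube with given end points, the string is characterized by

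$$
\begin{aligned}
S(\xi)&=F_n(\xi-)+\varepsilon &&\text{at convex knots},\\
S(\xi)&=F_n(\xi)-\varepsilon &&\text{at concave knots}.
\end{aligned}\tag{2.2}
$$

For a sample from a density, contact with the boundary without a change of slope has probability zero. These are therefore the knots of Davies and Kovac.

The knots divide $[X_{(1)},X_{(n)}]$ into closed intervals, which we call *pieces*. The first and last are the *end pieces* and the others are *inner pieces*. An inner piece with one convex and one concave end is an *extreme interval*. These are the inner pieces on which $s$ has a local maximum or minimum.

**3. Asymptotics on test beds.**

3.1. *Results.* The assumptions on the density are those of the original theorem. In particular, it need not be bounded away from zero.

TEST BED 3.1. The variables $X_1,X_2,\dots$ are i.i.d. with distribution function $F$ and density $f$, where:

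(i) $f$ vanishes outside $[0,1]$ and has a bounded second derivative on $[0,1]$;

(ii) the zeros of $f'$ in $[0,1]$ are $t_1<\dots<t_k$, and they lie in $(0,1)$;

(iii) $f''(t_i)\ne0$ for each $i$.

Put $\eta=(\log n)/n$. The radius $\varepsilon=\varepsilon_n$ may be any sequence with

$$
\varepsilon\to0,\qquad \varepsilon/\eta^{3/5}\to\infty. \tag{3.1}
$$

This includes $\varepsilon=C/\sqrt n$ for every fixed $C>0$. The letter $A$ stands for positive constants, not always the same, that depend on $f$ alone. We write $|J|$ for the length of an interval $J$, and $u\sim v$ if $u/v\to1$.

THEOREM 3.1. *On Test bed 3.1 and under (3.1), the following hold with probability one for all sufficiently large $n$.*

(a) *There are exactly $k$ extreme intervals $I_1,\dots,I_k$. The point $t_i$ lies in the interior of $I_i$, and $s$ has there the same kind of extreme as $f$.*

(b) *The midpoint of $I_i$ is $t_i+o(|I_i|)$, and*

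$$
|I_i|\sim\left(\frac{24\,\varepsilon}{|f''(t_i)|}\right)^{1/3}.
$$

(c) *Every other inner piece $J$ satisfies*

$$
|J|\le A\,|f'(t)|^{-2/3}\eta^{1/3}\qquad\text{for all }t\in J .
$$

(d) *At every point $t$ of such a piece,*

$$
|s(t)-f(t)|\le A\,|f'(t)|^{1/3}\eta^{1/3}.
$$

(e) *On the extreme intervals,*

$$
\sup_{t\in I_i}|s(t)-f(t)|\sim\tfrac12\bigl(9\,|f''(t_i)|\,\varepsilon^2\bigr)^{1/3}.
$$

What happens near $0$ and $1$ depends on how the string is tied. Davies and Kovac (2004) define it as we did, with its ends at the centre of the tube. In their proof, however, an initially convex string is taken to be the greatest convex minorant of the upper boundary, so that it starts on that boundary.

We cover both conventions. Let $S^*$ be the shortest path in (2.1) that starts on the upper boundary if $f'(0)>0$ and on the lower boundary if $f'(0)<0$. It ends according to the same rule applied to $f'(1)$.

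THEOREM 3.2. *Under the same assumptions, the following hold with probability one for all sufficiently large $n$.*

(a) *The first piece $J_0$ of $S$ satisfies $|J_0|\sim(2\varepsilon/|f'(0)|)^{1/2}$. At its midpoint, $|s-f|\sim(\varepsilon|f'(0)|/2)^{1/2}$. The same holds for the last piece with $f'(1)$ in place of $f'(0)$.*

(b) *The string $S^*$ agrees with $S$ on the inner pieces of $S$ and has the same extreme intervals. All its other pieces satisfy Theorem 3.1(c). Its slope satisfies the bound of Theorem 3.1(d) throughout*

$$
M_n=\bigl[A\eta^{1/3},\,1-A\eta^{1/3}\bigr]\setminus\bigcup_{i=1}^k I_i .
$$

3.2. *Comparison with the printed theorem.* Take $\varepsilon=C/\sqrt n$. Parts (a), (c) and (e) of Theorem 4.2 of Davies and Kovac (2004) follow at once for either string, without letting $C\to\infty$. So does the consistency of the number and locations of the extremes on this test bed. Parts (b) and (d) are false if read literally.

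In the printed part (b), $f'(t_i)$ is a misprint for $f''(t_i)$. The claim is then that $|I_i|^3\sqrt n\,|f''(t_i)|/C$ lies asymptotically between $6$ and $12$. By Theorem 3.1(b) the limit is $24$. The original proof bounds the length by a sum of two lengths, each with constant $6$, and this gives $2^3\cdot6=48$ rather than $12$. If $C/\sqrt n$ is read as the full width of the tube, the limit is $12$ and the printed claim follows.

The printed part (d) asserts the error bound on all of $M_n$. For $S^*$ this is Theorem 3.2(b). For $S$ it fails, because by Theorem 3.2(a) the midpoint of $J_0$ belongs to $M_n$ and the error there has exact order $n^{-1/4}$. It becomes true for $S$, by Theorem 3.1(d), if the two end pieces are excluded along with the extreme intervals.

**4. Proofs.**

4.1. *The sampling error.* Let $P_n$ be the empirical measure and $P$ the distribution of $X_1$.

LEMMA 4.1. *There is a constant $K$, depending only on $f$, such that with probability one, for all sufficiently large $n$,*

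$$
|P_n(J)-P(J)|\le K\sqrt{\eta\ell} \tag{4.1}
$$

*for all intervals $J\subset[0,1]$ and all $\ell\ge\max\{|J|,\eta\}$.*

PROOF. Bernstein's inequality states that, for an interval of probability $p$,

$$
\mathbb P\bigl(|P_n(J)-p|>u\bigr)\le2\exp\bigl(-nu^2/(2p+2u/3)\bigr).
$$

Take $\ell=\max\{|J|,\eta\}$ and $u=K_0\sqrt{\eta\ell}$. Since $p\le\ell\max f$ and $u\le K_0\ell$, the bound is at most $2n^{-4}$ for a large constant $K_0$. By the Borel–Cantelli lemma, (4.1) eventually holds for the $O(n^2)$ intervals whose end points are multiples of $1/n$. Any other interval lies between two of these, the smaller possibly empty, whose lengths differ from its own by at most $2/n\le2\eta$. Enlarging the constant completes the proof. □

From now on we fix a sample sequence for which (4.1) holds and take $n$ large. The rest of the argument is deterministic.

As $f\ge0$ and $f'(0)\neq0$, we have $F(x)\ge x^2/A$ on $[0,1]$. Applying (4.1) to $[0,X_{(1)})$ gives $X_{(1)}\le A\eta^{1/3}$. Likewise $1-X_{(n)}\le A\eta^{1/3}$.

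Define the residual $R(x)=S(x)-F_n(x)$, using $F_n(x-)$ in place of $F_n(x)$ at $X_{(1)}$ and at convex knots. By (2.1) and (2.2), $|R|\le\varepsilon$. Moreover $R=\varepsilon$ at convex knots, $R=-\varepsilon$ at concave knots and $R=0$ at the two end points. Lemma 4.1 gives, for $x<y$ in $[X_{(1)},X_{(n)}]$,

$$
\left|\int_x^y(s-f)-\bigl(R(y)-R(x)\bigr)\right|\le K\sqrt{\eta\ell}
\qquad\text{if }\ell\ge\max\{y-x,\eta\}. \tag{4.2}
$$

4.2. *Knots and pieces.* Let $r(x)$ be the distance from $x$ to $\{t_1,\dots,t_k\}$, with $r\equiv1$ if $k=0$. The ratio $|f'|/r$ extends to a positive continuous function on $[0,1]$, so

$$
r/A\le|f'|\le Ar. \tag{4.3}
$$

We use a local bandwidth $h$ and a local error $\delta$, defined by

$$
\gamma=\eta^{1/5},\qquad \rho=\max\{r,\gamma\},\qquad h=(\eta/\rho^2)^{1/3},\qquad \delta=\rho h=(\eta\rho)^{1/3}.
$$

They satisfy

$$
\eta^{1/3}\le h\le\gamma\le\rho,\qquad \sqrt{\eta h}=h\delta\le\gamma^3=o(\varepsilon). \tag{4.4}
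$$

LEMMA 4.2. *At every knot $\xi$ we have $|s(\xi\pm)-f(\xi)|\le A\delta(\xi)$.*

PROOF. Suppose that $\xi$ is convex, and write $h=h(\xi)$ and $\delta=\delta(\xi)$. Let $c$ be the first concave knot to the right of $\xi$, or $X_{(n)}$ if there is none. Then $R(c)\le0$, and $s\ge s(\xi+)$ on $(\xi,c)$.

Put $y=\min\{\xi+h,c\}$. By (4.3) and (4.4) we have $|f'|\le A\rho(\xi)$ on $[\xi,y]$, so $f\le f(\xi)+A\delta$ there. Hence (4.2) gives

$$
(y-\xi)\bigl(s(\xi+)-f(\xi)-A\delta\bigr)\le\int_\xi^y(s-f)\le R(y)-\varepsilon+Kh\delta .
$$

If $y=\xi+h$, the right-hand side is at most $K\delta\,(y-\xi)$. If $y=c$, it is at most $-\varepsilon+K\gamma^3<0$. In both cases we obtain the first of the inequalities

$$
s(\xi+)\le f(\xi)+A\delta,\qquad s(\xi-)\ge f(\xi)-A\delta. \tag{4.5}
$$

The same argument to the left of $\xi$ gives the second. Since $s(\xi-)<s(\xi+)$, both slopes lie within $A\delta$ of $f(\xi)$. For a concave knot, reverse the signs. □

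LEMMA 4.3. *Let $J=[a,b]$ be an inner piece with slope $\lambda$ and with no $t_i$ in its interior. Then*

$$
|J|\le Ah(t)\quad\text{and}\quad|\lambda-f(t)|\le A\delta(t)\qquad\text{for all }t\in J,
$$

*and $J$ is not an extreme interval.*

PROOF. Let $u$ maximize $r$ on $J$. By Lemma 4.2, $|\lambda-f|\le A\delta(u)$ at $a$ and at $b$. As $f$ is monotone on $J$, this bound holds throughout $J$. Since $r$ is nonnegative and concave on $J$, (4.3) gives

$$
\tfrac12|J|\,r(u)\le\int_J r\le A\,|f(b)-f(a)|\le A\delta(u).
$$

If $r(u)\ge\gamma$, this says that $|J|\le Ah(u)$. If $r(u)<\gamma$, then $|J|\le2r(u)<2\gamma=2h(u)$. In either case $|J|\le Ah(u)\le A\gamma$. It follows that $\rho(t)\le\rho(u)\le\rho(t)+A\gamma\le A\rho(t)$ for $t\in J$, which gives the two bounds.

Finally, (4.2) and (4.4) give $|R(b)-R(a)|\le Ah(u)\delta(u)=o(\varepsilon)$. On an extreme interval this difference is $2\varepsilon$. □

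4.3. *Proof of Theorem 3.1.*

PROOF OF (a). We have $|S-F|\le\varepsilon+K\sqrt\eta\to0$, and $F$ is linear on no subinterval of $[0,1]$. Hence the largest length of a piece tends to zero. In particular every piece has a knot as an end point. Lemma 4.2 and the uniform continuity of $f$ now give $s-f\to0$ uniformly on $[X_{(1)},X_{(n)}]$.

Fix disjoint closed intervals $U_i\subset(0,1)$ centred at the $t_i$, and suppose that $t_i$ is a maximum of $f$. For large $n$, a piece of largest slope among those meeting $U_i$ contains neither end point of $U_i$. It is therefore an extreme interval $I_i\subset U_i$ on which $s$ has a local maximum. Minima are treated in the same way.

By Lemma 4.3, every extreme interval has some $t_j$ in its interior. For $I_i$ this can only be $t_i$. As distinct pieces have disjoint interiors, there are no further extreme intervals. □

PROOF OF (b) AND (e). Move the origin to $t_i$. Write $I_i=[a,b]$, $L=b-a$ and $\kappa=f''(0)$, and let $\lambda$ be the slope on $I_i$. Since $a<0<b$ and $L\to0$,

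$$
f(x)=f(0)+\tfrac12\kappa x^2+o(L^2)\qquad\text{uniformly on }I_i. \tag{4.6}
$$

Put $\ell=\max\{L,\gamma\}$, so that $\eta\le\ell^5$. On $I_i$ we have $\delta\le(\eta\ell)^{1/3}\le\ell^2$. Thus $|\lambda-f|\le A\ell^2$ there, by Lemma 4.2 and (4.6), and (4.2) gives $2\varepsilon\le A\ell^3$. By (3.1) it follows that $\ell/\gamma\to\infty$. Hence $\ell=L$ and $\eta=o(L^5)$. The error in Lemma 4.2 is therefore $o(L^2)$ at $a$ and $b$, and the error in (4.2) is $o(L^3)$.

Lemma 4.2 now shows that both $\kappa a^2/2$ and $\kappa b^2/2$ equal $\lambda-f(0)+o(L^2)$. Thus $(a+b)L=b^2-a^2=o(L^2)$, which is the claim about the midpoint. Consequently

$$
\lambda-f(x)=\tfrac12\kappa\bigl(\tfrac14L^2-x^2\bigr)+o(L^2)\qquad\text{uniformly on }I_i. \tag{4.7}
$$

Integrating (4.7) and using (4.2), we obtain

$$
2\varepsilon=\tfrac1{12}|\kappa|L^3+o(L^3),
$$

which proves (b). By (4.7), and Lemma 4.2 at the two end points, the largest error on $I_i$ is asymptotic to $|\kappa|L^2/8$. Substituting for $L$ proves (e). □

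PROOF OF (c) AND (d). Let $J$ be an inner piece other than $I_1,\dots,I_k$. By (a) it contains no $t_i$. By (b) and (3.1) we have $r\ge\gamma$ on $J$, so $\rho=r$ there. The claims follow from Lemma 4.3 and (4.3), with Lemma 4.2 covering either value of $s$ at a knot. □

4.4. *Proof of Theorem 3.2.* We treat the left end in the case $\kappa=f'(0)>0$; the other cases are symmetric. Write $J_0=[X_{(1)},b]$, $L=|J_0|$ and $w=\eta^{1/3}$. We know that $b\to0$. Hence $f'\to\kappa$ uniformly on $J_0$, and $h$ and $\delta$ are of exact order $w$ there.

PROOF OF (a). Let $\lambda$ be the slope on $J_0$. Lemma 4.2 at $b$ gives

$$
\lambda-f(x)=\kappa(b-x)+o(L)+O(w)\qquad\text{uniformly on }J_0. \tag{4.8}
$$

With $\ell=\max\{L,w\}$, inequality (4.2) yields

$$
R(b)=\tfrac12\kappa L^2+o(L^2)+O\bigl(w\ell+\sqrt{w^3\ell}\,\bigr).
$$

Thus $\varepsilon=|R(b)|\le A\ell^2$. As $\varepsilon/w^2\to\infty$, it follows that $\ell=L$ and $w=o(L)$. Therefore $R(b)\sim\kappa L^2/2$. This shows that $b$ is convex and that $L\sim(2\varepsilon/\kappa)^{1/2}$. The error at the midpoint follows from (4.8). □

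PROOF OF (b). On $J_0$, replace $S$ by the greatest convex minorant of the upper boundary. This minorant lies above the line $S$ and meets it at $b$. It therefore stays in the tube, and $b$ remains a convex knot. After the corresponding change at the right end, the path satisfies (2.2), so it is $S^*$. All new knots in $J_0$ are convex, so no extreme interval is created.

Inequality (4.2) holds equally for $S^*$, whose residual is $\varepsilon$ at $X_{(1)}$ and at all knots in $J_0$. Let $[a,a']\subset J_0$ be a piece of $S^*$, with slope $\mu$. If $a'\le X_{(1)}+h(a')$, the piece lies in $[0,Aw]$. It then satisfies the length bound, and it misses $M_n$ when the constant in $M_n$ is large enough.

Otherwise apply the proof of (4.5) to the right of $a$ and to the left of $a'$. In neither case is an end point of the string reached, so that proof is unchanged and gives

$$
f(a')-Aw\le\mu\le f(a)+Aw .
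$$

Since $f'\ge\kappa/2$ on $J_0$, we conclude that $a'-a\le Aw$ and that $|\mu-f|\le Aw$ on $[a,a']$. These are the required bounds. The inner pieces of $S$ are covered by Theorem 3.1. □

## REFERENCES

CHATTERJEE, S. (2024). Minmax trend filtering: Generalizations of total variation denoising via a local minmax/maxmin formula. arXiv:2410.03041.

CHENG, M.-Y. and HALL, P. (1998). Calibrating the excess mass and dip tests of modality. *J. Roy. Statist. Soc. Ser. B* **60** 579–589.

DAVIES, P. L. and KOVAC, A. (2001). Local extremes, runs, strings and multiresolution (with discussion). *Ann. Statist.* **29** 1–65.

DAVIES, P. L. and KOVAC, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* **32** 1093–1136.

DÜMBGEN, L. and KOVAC, A. (2009). Extensions of smoothing via taut strings. *Electron. J. Stat.* **3** 41–75.

GHOSHAL, D., GOSWAMI, S. and CHATTERJEE, S. (2027). Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.

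HARTIGAN, J. A. and HARTIGAN, P. M. (1985). The dip test of unimodality. *Ann. Statist.* **13** 70–84.

MAMMEN, E. and VAN DE GEER, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

MASON, D. M., SHORACK, G. R. and WELLNER, J. A. (1983). Strong limit theorems for oscillation moduli of the uniform empirical process. *Z. Wahrsch. Verw. Gebiete* **65** 83–97.

MÜLLER, D. W. and SAWITZKI, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

NEVEU, J. and PITMAN, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités XXIII. Lecture Notes in Math.* **1372** 239–247. Springer, Berlin.

SCHERTZER, E. (2015). Renewal structure of the Brownian taut string. arXiv:1509.07343.

ZHANG, T. and CHATTERJEE, S. (2022). Element-wise estimation error of generalized fused lasso. arXiv:2203.04369.
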